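# Where the straps break: The worst-case dimension limit, up to logarithms, of sign bootstrap bands in additive median regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G09, 62G15, 62G20

*Keywords:* Additive model; Median regression; Wild bootstrap; Confidence bands; Coupling; Increasing dimension

## Abstract

We study the sign bootstrap of Härdle, Ritov and Wang for additive median regression with linear splines on about $n^{1/5}$ knots. The design is required only to satisfy a lower eigenvalue bound. For $n^{3/10}\log n\ll d_n\le n^{3/4}$, we construct a discrete distribution of $d\asymp d_n$ covariates under which the bootstrap band is no wider in order than usual, but its coverage tends to zero. The regression function is zero and the errors are i.i.d. standard normal. The design makes the linear program that defines the estimate carry out a test that tells true errors from resampled residuals. Conversely, suppose that $d\ll n^{3/10}(\log n)^{-3/2}$, that the components are splines, and that the errors are i.i.d. with a symmetric density whose logarithm has a bounded second derivative. Then the band is asymptotically exact for every design that satisfies the eigenvalue bound.

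## 1. Introduction

Bootstrap confidence bands are attractive because they are expected to reproduce what an estimator actually does, including effects that a limit theorem misses. This article asks for how many additive components that expectation can be guaranteed in median regression. Consider the model

$$Y_i=m_0+\sum_{j=1}^d m_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

fitted by least absolute deviations over linear splines with knot spacing $H\asymp n^{-1/5}$. There are $p=dH^{-1}+1$ parameters. Härdle, Ritov and Wang [11] attach random signs to the absolute residuals. They couple the resulting fit with one computed from the true absolute errors and the same signs. Their Theorem 3.1 states a uniform coupling error of order $H^2\Gamma_n$, where $\Gamma_n$ grows more slowly than any power of $n$, for $d$ up to order $n^{2/3}$.

There are reasons to hope for such a range. For least squares contrasts, resampling residuals works whenever $p/n\to0$, see [3]. For smooth $M$-estimates with balanced designs, [16] shows that it works nearly up to $p=n^{2/3}$. This is beyond the square-root condition discussed in [14], and includes cases where the usual normal approximation fails. The bootstrap failures exhibited in [7] occur when $p$ is proportional to $n$. For inference on components of additive mean regression, see [10,15].

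Less is known for the absolute loss. The wild bootstrap is justified in fixed dimension in [8]. The normal approximations of [13,19] need $p^3/n\to0$ up to logarithms, and [12] reaches $p^{8/3}/n\to0$ by smoothing the loss. Couplings for series quantile regression are given in [2]. For fixed effects panels, [9] obtains a condition of square-root type, and [5] gives an example in which a kink of the criterion produces a non-normal limit. A non-normal limit, however, does not show that the bootstrap fails, since the bootstrap may reproduce it.

Our main result is an example in which the bootstrap fails completely for $p\gg\sqrt n\log n$, within the range $d\le n^{3/4}$. The errors are i.i.d. normal and there is no approximation bias. The covariate vectors are i.i.d. and discrete, and they satisfy a lower eigenvalue bound that makes all leverages $\mathcal O(p/n)$. The bootstrap reports the one-dimensional rate while the true error is of larger order, so no coupling can bring the two together. We know of no earlier example of this kind. We also prove that, for spline components and smooth symmetric i.i.d. errors, the band is valid under the same eigenvalue bound if $p\ll\sqrt n(\log n)^{-3/2}$. The critical exponent of $d$ over this class of designs is therefore $3/10$.

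Three ingredients have known origins. Conditioning on the interpolated observations goes back to [1], and is combined with local limit theorems in [17]. That linear programs can simulate circuits is classical, see [6]. Generating a sawtooth function by repeated folding is familiar from [18]. Here the circuit has to run inside a regression with noisy responses and small leverages, and it needs an input that reveals whether the data were resampled.

Section 2 describes the bootstrap and the design. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Models and bootstrap confidence sets

We first fix the estimator and the band, and then construct the design.

### 2.1. Additive median regression

Let $K=H^{-1}$ be an integer. Let $\mathcal S$ be the space of functions $g(x)=g_0+\sum_jg_j(x_j)$ on $[0,1]^d$, where each $g_j$ is continuous, is linear between the knots $0,H,\dots,1$, and has $\int_0^1g_j=0$. Its dimension is $p=dK+1$. Put $\|g\|^2=\sum_ig(X_i)^2$. The estimate and its residuals are

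$$\hat m\in\arg\min_{g\in\mathcal S}\sum_{i=1}^n|Y_i-g(X_i)|,\qquad \hat\varepsilon_i=Y_i-\hat m(X_i). \tag{2}$$

### 2.2. The coupled sign bootstrap

Let $Z_i$ be independent fair signs, independent of the data. For symmetric errors, the couple of [11] is

$$\varepsilon_i^*=Z_i|\hat\varepsilon_i|,\qquad \varepsilon_i^\#=Z_i|\varepsilon_i|.$$

Let $\hat m^*$ and $\hat m^\#$ be the estimates (2) computed from $\hat m(X_i)+\varepsilon_i^*$ and from $m(X_i)+\varepsilon_i^\#$. Then $\hat m^\#$ has the law of $\hat m$.

At a knot $x$, let $w_j(x)=\sup\{|g_j(x)|:\|g\|\le1\}$, which is the least squares standard error for unit variance. Interpolate $w_j$ linearly between knots. The band is

$$\hat m_j(x)\pm c_\alpha^*w_j(x),\qquad x\in[0,1], \tag{3}$$

where $c_\alpha^*$ is the conditional $1-\alpha$ quantile of $\sup_x|\hat m_j^*(x)-\hat m_j(x)|/w_j(x)$.

### 2.3. An unfavorable design

Suppose that

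$$d_n/(n^{3/10}\log n)\to\infty,\qquad d_n\le n^{3/4}. \tag{4}$$

Let $K\asymp n^{1/5}$ be a power of 4, and let $L$ be the least integer with $3^L\ge8n$. Let $A$ be the least power of 4 with $A\ge6L+2$, and let $q$ be the largest power of 4 with $2KAq+1\le d_n$. Put

$$D=KAq,\quad d=2D+1,\quad Q=K^2q,\quad R=KD/2,\quad M=n/(8KD).$$

Then $d_n/4\le d\le d_n$ and $A\asymp\log n$. By (4),

$$q\to\infty,\qquad M\ge cn^{1/20},\qquad Q/(M\log n)\to\infty,\qquad R/M\to\infty. \tag{5}$$

**Coordinates.** For a power $k$ of 4, let $\mathsf U_k$ be the Kronecker power of $\mathsf U_4=\mathbf 1\mathbf 1^\top-2I$ that has order $k$. It is symmetric with entries $\pm1$, and it satisfies $\mathsf U_k^2=kI$ and $\mathsf U_k\mathbf 1=\sqrt k\,\mathbf 1$. Put $\mathsf U=\mathsf U_K\otimes\mathsf U_A\otimes\mathsf U_q$ and $\omega=(1,1,-1,-1)^\top\otimes\mathbf 1\in\mathbb R^q$.

Covariate 1 is the one of interest. The others form two groups, I and II. Each group, like the rows of $\mathsf U$, is indexed by $\{0,\dots,K-1\}\times\{1,\dots,A\}\times\{1,\dots,q\}$.

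The *anchor* is the point with all coordinates equal to $H/2$. Fix a group, an integer $0\le l<K$ and a row $r=(r_1,r_2,r_3)$. Starting from the anchor, move each covariate $j=(j_1,j_2,j_3)$ of the group with $\mathsf U_{rj}=1$ to the knot $\{1+(j_1\oplus l)\}H$, where $\oplus$ is bitwise addition modulo 2. We call the result the point $(l,r)$ of the group, and give it the sign $e_{l,r}=-(\mathsf U_K)_{r_1l}\,\omega_{r_3}$.

For $g\in\mathcal S$ we use the following coordinates.

- The value at the anchor is $\mu$, and $\beta_l=g_1(lH)-g_1(H/2)$ for $1\le l\le K$.
- The points $c=(l,r)$ of group I are called *cells*, and have values $\theta_c$. The $Q$ cells with $r_2=a$ form the *amplifier* $\mathcal C_a$.
- For even $l$, the points $(l,r)$ and $(l+1,r)$ of group II form a *detector* $c$, with values $\vartheta_{c1},\vartheta_{c2}$ and signs $e_{c1},e_{c2}$. There are $R$ detectors.

Define the linear functionals

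$$\Omega_a=Q^{-1/2}\sum_{c\in\mathcal C_a}e_c\theta_c,\qquad \chi=\frac1{8n}\sum_c\bigl(e_{c1}\vartheta_{c1}+n^{-1}e_{c2}\vartheta_{c2}\bigr).$$

**A circuit of medians.** Put

$$\kappa=\tfrac19\sqrt{2/\pi}\,\bigl(\sqrt{5/6}-\sqrt{1/3}\bigr)>0,\qquad T=R\{1/6-\kappa/(2\sqrt M)\}.$$

Take real inputs $\zeta_1,\dots,\zeta_L$, and one input $S_c$ for each detector. Set

$$\bar\zeta=\sum_{k=1}^L2^{-k}\zeta_k,\qquad z_0=0,\qquad F_0=-\sum_ce_{c1}S_c-\frac{T\bar\zeta}{4n}.$$

For $1\le k\le L$, define

$$
\begin{aligned}
C_k&=\operatorname{med}(\zeta_k,\;z_{k-1},\;-z_{k-1}), & z_k&=z_{k-1}+\zeta_k-C_k,\\
C_{L+k}&=\operatorname{med}(F_{k-1},\;3^{L-k}z_L/4,\;-3^{L-k}z_L/4), & F_k&=2C_{L+k}-F_{k-1}.
\end{aligned}\tag{6}
$$

Thus each $C_k$, $1\le k\le2L$, is the median of three linear forms $\ell_{k1},\ell_{k2},\ell_{k3}$ in $(\zeta,S,C_1,\dots,C_{k-1})$. The outputs $z_L$ and $F_L$ are linear forms in $(\zeta,S,C)$.

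Let $\eta=\eta_n>0$ be a small number, to be chosen in the proof. Substitute $C_k=\eta^{-k}\sigma_k$, and define linear forms in $(\zeta,S,\sigma)$ by

$$G_1=\eta^{2L+1}F_L,\qquad G_2=\eta^{2L+1}z_L,\qquad G_{3k+i-1}=\tfrac12(\sigma_k-\eta^k\ell_{ki}), \tag{7}$$

for $1\le k\le2L$ and $1\le i\le3$. Set $G_a=0$ for $6L+2<a\le A$. Apart from the displayed coefficients $1/2$ of $\sigma_k$, all coefficients are $\mathcal O_n(\eta)$. This notation means a bound of $\eta$ times a constant that depends only on $n$. For each variable $v$ among $\zeta_k,S_c,\sigma_k$, put

$$\Omega[v]=\sum_a\frac{\partial G_a}{\partial v}\,\Omega_a .$$

**The covariate distribution.** Let $P_n$ be supported on the following *sites*. Lemma A.1 shows that points of $[0,1]^d$ with these values exist.

| Site $x$ | Value $g(x)$ for every $g\in\mathcal S$ | $nP_n(x)$ |
|---|---|---|
| cell $c$ | $\theta_c$ | $M$ |
| detector $c$, sites 1 and 2 | $\vartheta_{c1}$ and $\vartheta_{c2}$ | $M$ each |
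| detector $c$, site 3 | $(\vartheta_{c1}+\vartheta_{c2})/2+\Omega[S_c]$ | $M$ |
| gate $k\le2L$ | $\mu+\Omega[\sigma_k]$ | $M$ |
| reference $k\le L$ | $\mu+2^{-k}\chi+\Omega[\zeta_k]$ | $L^{-2/3}$ |
| target $l\le K$ | $\mu+\beta_l+\mathbf 1(l=K)D^{-1/2}(\Omega_1+\Omega_2)$ | $n/(4K)$ |
| anchor | $\mu$ | the rest, $7n/16-o(n)$ |

### 2.4. How does the design work?

A cell with an even number of observations has an interval of medians, of length about $1/M$. An arbitrarily weak link to the rest of the design decides which endpoint is fitted. All cells of an amplifier follow one decision, and together they move $\Omega_a$ by much more than its noise level. This effect alone does not defeat the bootstrap, which reproduces the range of an amplifier to first order.

A detector is a straight line fitted to three sites. The line interpolates one observation at two of the sites, and leaves the third site free. The two zero residuals are still zero after resampling. They lower the probability that site 1 is free by about $\kappa/\sqrt M$. Since there are $R\gg M$ detectors, the number of them with site 1 free exceeds $T$ in the original sample and falls below $T$ in the bootstrap sample.

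This count is recorded in the fractional part of a sum of dual variables of (2). The gates force further dual variables to obey (6), which extracts that fractional part. As a result, $\Omega_1$ and $\Omega_2$ add up in the original sample and cancel in the bootstrap sample. The last target site passes their sum to $\hat m_1(1)$.

## 3. Main results

Both theorems refer to the following conditions.

**Assumptions**

**C.1** The errors are i.i.d. and independent of the design. Their density is $f=e^{-\ell}$, where $\ell$ is even and twice continuously differentiable with $\sup|\ell''|<\infty$. We write $f_0=f(0)$.

**C.2** The regression function belongs to $\mathcal S$.

**C.3** The knot spacing satisfies $H\asymp n^{-1/5}$.

**C.4** For a constant $C_0$, with probability tending to one,

$$\sum_{j=1}^d\int_0^1g_j^2\le \frac{C_0}n\sum_{i=1}^ng(X_i)^2\qquad\text{for all }g\in\mathcal S.$$

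C.1 covers normal, logistic and Student errors. C.2 removes approximation bias, so that only the effect of dimension remains. C.3 is the choice made in [11]. C.4 is a lower eigenvalue bound for the Gram matrix, and the design may be fixed or random. Orders in probability refer to the joint law of the data and the signs.

**Theorem 3.1.** *Assume (4). Let the $X_i$ be i.i.d. with the law $P_n$ of Section 2.3, where $\eta_n$ is sufficiently small. Let $m=0$, and let the errors be i.i.d. standard normal and independent of the design. Then C.1–C.4 hold. Put*

$$\Delta_n=\frac{\sqrt{K/A}}{2Mf_0}\asymp\frac{d}{n^{7/10}\sqrt{\log n}}.$$

*For every measurable choice of minimizers in (2),*

$$|\hat m_1(1)-m_1(1)|=\{1+o_p(1)\}\Delta_n, \tag{8}$$

*whereas*

$$\sup_x|\hat m_1^*(x)-\hat m_1(x)|=\mathcal O_p\bigl(n^{-2/5}\sqrt{\log n}\bigr)=o_p(\Delta_n). \tag{9}$$

*For every $\alpha\in(0,1)$, the probability that the band (3) covers $m_1$ tends to zero. Moreover, every random function $\hat m_1^\#$ with the law of $\hat m_1$, however it is coupled with the bootstrap, satisfies*

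$$\sup_x|(\hat m_1^\#-m_1)(x)-(\hat m_1^*-\hat m_1)(x)|\ge\{1-o_p(1)\}\Delta_n. \tag{10}$$

The next result shows that the lower limit in (4) can be reduced by at most a power of $\log n$.

**Theorem 3.2.** *Let C.1–C.4 hold, and let $d=o\{n^{3/10}(\log n)^{-3/2}\}$. In (2), take the lexicographically smallest minimizer in a fixed basis of $\mathcal S$. Then*

$$\max_j\sup_x|(\hat m_j^\#-m_j)(x)-(\hat m_j^*-\hat m_j)(x)|=\mathcal O_p\Bigl[H^2\Bigl\{\Bigl(\frac pn\Bigr)^{1/4}+\frac p{\sqrt n}\Bigr\}\log n\Bigr]. \tag{11}$$

*For each $j$ and each $\alpha\in(0,1)$, the coverage probability of (3) tends to $1-\alpha$.*

**Remark 1.** Let $d\asymp n^b$. For $b<3/10$, the coupling error (11) is smaller than $H^2$ by a power of $n$. For $3/10<b\le3/4$, the bound (10) is larger than $H^2\Gamma_n$ by a power of $n$. At $b=2/3$, the largest value allowed in [11], the error is $n^{-1/30+o(1)}$, while the band has width at most $n^{-2/5+o(1)}$. By C.4, least squares attains the one-dimensional rate on the same design.

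**Remark 2.** The law $P_n$ is discrete, and we verify only a lower eigenvalue bound. The setting of [11] has covariate densities, and its proof uses a two-sided eigenvalue bound. Theorem 3.1 shows that the range of $d$ stated there cannot follow from regularity of the errors and components together with C.4. It does not decide what happens when the covariates have a density bounded above and below.

## 4. Conclusion

Over the class C.1–C.4, the sign bootstrap for additive median regression is guaranteed to work up to $d=n^{3/10}$ and no further, apart from logarithmic factors. Beyond that point, the zero residuals carry enough information for the fit itself to recognize a bootstrap sample. The example is asymptotic and deliberately unfavorable, and it makes no claim about typical data sets. The exact power of the logarithm, and the effect of bounded covariate densities, are not settled here.

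## Appendix. Proofs

Write $\lambda=\log n$ and $\operatorname{sgn}0=0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Constants $c,C$ may change from line to line, and $n$ is large.

### A.1. Proof of Theorem 3.1

Suppose that a site $x$ carries $N_x$ responses $y_i$. Put $W_x(t)=\sum_i\operatorname{sgn}(y_i-t)$. Let $\mathcal W_x(t)$ be the interval obtained from this sum by letting each $\operatorname{sgn}0$ range over $[-1,1]$. Then $g$ minimizes $\sum|y_i-g(X_i)|$ if and only if there are multipliers $\sigma_x$ with

$$\sum_x\sigma_x\tilde g(x)=0\ \text{ for all }\tilde g\in\mathcal S,\qquad \sigma_x\in\mathcal W_x\{g(x)\}\ \text{ for all }x. \tag{A.1}$$

Multipliers that work for one minimizer work for all. Indeed, adding $\sum_x\sigma_xg(x)$ leaves the criterion unchanged, and the second condition says that the term of each site is then minimal.

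**Lemma A.1.** *The quantities $(\mu,\beta,\theta,\vartheta)$ are coordinates on $\mathcal S$, and*

$$\sum_j\int g_j^2\le C\Bigl\{\mu^2+\frac1K\sum_l\beta_l^2+\frac1{KD}\Bigl(\sum\theta_c^2+\sum\vartheta_{ck}^2\Bigr)\Bigr\}. \tag{A.2}$$

*For small $\eta$, the sites of Section 2.3 exist.*

**Proof.** Fix a group, and let $\theta_l$ be the vector of values at its points $(l,r)$. Put $\gamma_{lj}=g_j[\{1+(j_1\oplus l)\}H]-g_j(H/2)$. Then

$$\theta_l=\mu\mathbf 1+\tfrac12(\mathsf U+\mathbf 1\mathbf 1^\top)\gamma_l .$$

This symmetric matrix has the eigenvalue $(D+\sqrt D)/2$ on $\mathbf 1$, and eigenvalues $\pm\sqrt D/2$ on $\mathbf 1^\perp$. Hence $|\gamma_l|^2\le4|\theta_l-\mu\mathbf 1|^2/D$. Since $g_j(0)=2g_j(H/2)-g_j(H)$, we have $\int g_j^2\le CK^{-1}\sum_l\gamma_{lj}^2$, and likewise for $g_1$ and $\beta$. This proves (A.2). The first claim follows by counting dimensions.

Now move the covariates of the group from $H/2$ to $(1+t_j)H/2$, where $t=t'\otimes t''\otimes\omega$ has entries in $[-1,1]$. This adds $\sum_jt_j\gamma_{j_1j}$ to $g$. For $v\perp\mathbf 1$ we have $\langle v,\gamma_l\rangle=(2/D)\langle\mathsf Uv,\theta_l\rangle$. Also $\omega\perp\mathbf 1$ and $\mathsf U_q\omega=-\sqrt q\,\omega$. The amount added is therefore

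$$\frac{2\sqrt q}D\sum_{l,r}t'_l\,(\mathsf U_At'')_{r_2}\,e_{l,r}\,\theta_{l,r}.$$

In group I, the choice $t'=\mathbf 1$, $t''=\mathsf U_A\tau/2$ adds $\sum_a\tau_a\Omega_a$. It is available whenever $\sum_a|\tau_a|\le2$, which covers the table for small $\eta$. In group II, take $t''=\mathbf 1$, and take $t'_l$ proportional to $1$ for even $l$ and to $1/n$ for odd $l$. This adds any multiple of $\chi$ by a factor in $[0,1]$.

Finally, for even $l$, the integers $j_1\oplus l$ and $j_1\oplus(l+1)$ are adjacent. Thus $g$ is affine on the segment joining the first two sites of a detector. Site 3 is the midpoint, shifted in group I. ∎

The next lemma concerns a single site. Let $[\theta^-,\theta^+]$ be its interval of medians, and put

$$\Theta=\sup\{|t|:\mathcal W(t)\cap[-\sqrt N,\sqrt N]\ne\emptyset\}.$$

Write $P^*$ and $E^*$ for probability and expectation over the signs.

**Lemma A.2.** *Let $M/2\le N\le n$, and let $\varepsilon_1,\dots,\varepsilon_N$ be i.i.d. standard normal. Outside an event of probability $\mathcal O(n^{-3})$, the responses $y_i=Z_i|\varepsilon_i-\theta|$ satisfy, uniformly in $|\theta|\le\lambda/\sqrt N$,*

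$$P^*\bigl(\Theta>C\sqrt{\lambda/N}\bigr)\le n^{-3},\qquad E^*\Theta^2\le\frac CN,\qquad E^*\theta^+=-E^*\theta^-=\mathbf 1(N\text{ even})\frac{1+o(1)}{2Nf_0}.$$

Since $(Z_i|\varepsilon_i|)$ has the law of $(\varepsilon_i)$, the case $\theta=0$ covers the original sample.

**Proof.** Apply Bernstein's inequality to the intervals with endpoints $\Phi^{-1}(i/N)$. Outside an event of the stated probability, $\max|\varepsilon_i|\le\lambda$, and every interval of normal measure $v$ contains $Nv+\mathcal O(\sqrt{Nv\lambda}+\lambda)$ errors. Hence $\nu(t)=\#\{i:|y_i|\le t\}$ satisfies

$$\nu(t)\ge cNt\quad(N^{-1/2}\le t\le1),\qquad \nu(t)=2Nf_0t+\mathcal O(N^{1/4}\lambda)\quad(0\le t\le\lambda/\sqrt N).$$

For $t>0$ we have $W(t+)=\sum_{|y_i|>t}Z_i-\nu(t)$. Hoeffding's inequality and symmetry give $P^*(\Theta>t)\le Ce^{-cNt^2}$ for $t\le1$. Since $\Theta\le2\lambda$, the first two claims follow.

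By symmetry, $E^*\theta^+=-E^*\theta^-=\frac12\int P^*\{W(t)=0\}\,dt$. This vanishes for odd $N$. For even $N$ and almost all $|t|\le\lambda/\sqrt N$, the binomial local limit theorem gives

$$P^*\{W(t)=0\}=\frac2{\sqrt N}\bigl\{\varphi(2f_0\sqrt N\,t)+\mathcal O(N^{-1/4}\lambda)\bigr\}.$$

The remaining $t$ contribute $o(1/N)$, by the tail bound on $\Theta$. Integration finishes the proof. ∎

Next consider one detector in isolation. It has counts with $|N_k-M|\le\lambda\sqrt M$, and *tilts* with $0<|\xi_2|<|\xi_1|<1/4$ and $\xi_3=0$. The problem is

$$\text{minimize }\ \sum_{k=1}^3\sum_{i\in\text{site }k}|y_i-\vartheta_k|-\xi_1\vartheta_1-\xi_2\vartheta_2\quad\text{subject to }\ \vartheta_3=(\vartheta_1+\vartheta_2)/2. \tag{A.3}$$

Put $\bar b=(-\frac12,-\frac12,1)$. As in (A.1), a feasible $\vartheta$ is optimal if and only if, for some $S$,

$$\bar b_kS-\xi_k\in\mathcal W_k(\vartheta_k),\qquad k=1,2,3. \tag{A.4}$$

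Let $\varsigma^2=\sum_k\bar b_k^2/N_k$, and define a unit vector $b$ by $b_k=\bar b_k/(\varsigma\sqrt{N_k})$. Then $(b_1^2,b_2^2,b_3^2)=(\frac16,\frac16,\frac23)+\mathcal O(\lambda/\sqrt M)$.

**Lemma A.3.** *Solve (A.3) first with standard normal responses. Then solve it with the randomly signed absolute residuals of the first solution, and possibly with other tilts. In both problems:*

*(a) Almost surely the solution is unique. It interpolates one response at each of two sites, and none at the remaining, free, site $k$. Moreover $S\in\mathbb Z-2\xi_k$.*

*(b) With probability $1-\mathcal O(n^{-3})$, we have $\max_k|\vartheta_k|\le3\lambda/\sqrt M$ and $|S|\le C\lambda\sqrt M$.*

*(c) Up to an error $\mathcal O(\lambda^C/M)$, site 1 is free with probability $b_1^2$ in the first problem, and with probability $b_1^2-\kappa/\sqrt M$ in the second.*

**Proof.** (a) Let $\Lambda_k=\{S:\bar b_kS-\xi_k\in N_k+2\mathbb Z\}$. These three sets are disjoint, because $\Lambda_k\subset\mathbb Z-2\xi_k$.

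A vertex solution interpolates at two sites. Almost surely there are no ties within a site, and no three responses from different sites satisfy the constraint. So the remaining site $k$ is free, and $S\in\Lambda_k$. For $j\ne k$ we have $S\notin\Lambda_j$, and then (A.4) determines $\vartheta_j$. This proves (a) for the first problem.

For the second, condition on the first solution $\hat\vartheta$ and on its residual signs $s_i$. Condition (A.4) involves the non-interpolated errors only through their signs, so these errors are conditionally independent truncated normals. Site $k$ therefore has $\iota_k\in\{0,1\}$ new responses equal to zero. Its other responses are independent, with densities

$$f_i(t)=\varphi(|t|+s_i\hat\vartheta_k)/\{2\Phi(-s_i\hat\vartheta_k)\}.$$

Only two sites contain a zero, so the argument for (a) applies again. From now on, the first problem is the special case $\iota=0$, $\hat\vartheta=0$.

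(b) In the second problem we may assume that the first solution satisfies (b), so that $|\sum_{i\in\text{site }k}s_i|\le C\lambda\sqrt M$. For $|t|\le3\lambda/\sqrt M$ we then have

$$f_i(t)=f_0\{1+2f_0s_i\hat\vartheta_k+\mathcal O(\lambda^2/M)\},\qquad \sum_{i\in\text{site }k}f_i(t)=N_kf_0+\mathcal O(\lambda^2). \tag{A.5}$$

Put $t_0=\lambda/\sqrt M$. By Hoeffding's inequality, with probability $1-\mathcal O(n^{-3})$, all three sites satisfy

$$W_k(-t_0)>1,\qquad W_k(t_0)<-1,\qquad |W_k(\pm3t_0)|\le C\lambda\sqrt M.$$

If $S\ge0$, then (A.4) gives $\vartheta_3\le t_0$ and $\vartheta_1,\vartheta_2\ge-t_0$. The constraint yields $\max|\vartheta_k|\le3t_0$. The case $S<0$ is symmetric, and the bound on $S$ follows from (A.4).

(c) Consider $N\asymp M$ independent signs with means $\mu_i=\mathcal O(\lambda/\sqrt M)$. For $x\equiv N$ modulo 2, their sum equals $x$ with probability

$$\frac2{\sqrt N}\Bigl\{\varphi\Bigl(\frac{x-\sum\mu_i}{\sqrt N}\Bigr)+\mathcal O(\lambda^C/M)\Bigr\}. \tag{A.6}$$

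This follows by Fourier inversion on $[-\pi/2,\pi/2]$. For $|t|\le\lambda/\sqrt M$, use

$$\log(\cos t+\mathrm i\mu\sin t)=\mathrm i\mu t-t^2/2+\mathcal O(\mu^2t^2+|\mu t^3|+t^4).$$

Elsewhere, use $|\cos t+\mathrm i\mu\sin t|\le e^{-ct^2}$.

By (a), the event that site $k$ is free is a disjoint union over $S\in\Lambda_k$ and over the two interpolated observations. Given these, (A.4) prescribes a single value $\bar b_jS+\varrho_j(S)$ for each $W_j(\vartheta_j)$. Here $\varrho_j$ is bounded and has period 4.

Put $u_j=2f_0\sqrt{N_j}\,\vartheta_j$ and $\nu=\varsigma S$. The constraint becomes $\langle b,u\rangle=0$. A zero response contributes $-\operatorname{sgn}u_j$ to $W_j$. By (A.5), the other responses contribute a mean of $-\sqrt{N_j}\,u_j+\mathcal O(\lambda^3/\sqrt M)$, also when one of them is left out.

Apply (A.6) at each site, and sum over the interpolated observations by (A.5). Up to $\mathcal O(\lambda^C/M)$, the probability that site $k$ is free equals

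$$\sum_{S\in\Lambda_k}\frac2{\sqrt{N_k}}\iint\prod_{j=1}^3\varphi\Bigl(b_j\nu+u_j+\frac{\iota_j\operatorname{sgn}u_j+\varrho_j(S)}{\sqrt{N_j}}\Bigr)\prod_{j\ne k}\Bigl\{du_j+\frac{2\iota_j}{\sqrt{N_j}}\delta_0(du_j)\Bigr\}. \tag{A.7}$$

The point masses $\delta_0$ account for interpolating a zero response. By (b), the sum and the integral may be restricted to $|\nu|+|u|\le C\lambda$, so the errors accumulate only by a power of $\lambda$.

Expand (A.7) to first order in $N_j^{-1/2}$. The following three facts evaluate the terms.

- The product $\prod_j\varphi(b_j\nu+u_j)$ equals $\varphi(\nu)$ times the density of a standard normal vector $U$ on the plane $b^\perp$. Its coordinates are $U_j\sim N(0,1-b_j^2)$.
- The measure $\prod_{j\ne k}du_j$ is $|b_k|$ times area on that plane.
- The values of $\nu$ have spacing $2/(|b_k|\sqrt{N_k})$. On each residue class of $S$ modulo 4, Poisson summation replaces the sums of $\varphi(\nu)$ and $\nu\varphi(\nu)$ by integrals, with error $\mathcal O(e^{-cM})$.

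The leading term is thus $b_k^2$. The terms containing $\varrho_j$ vanish, because $b_j\nu+U_j$ is centered. Relative to the leading term, $\operatorname{sgn}u_j$ contributes $-\iota_jE|U_j|/\sqrt{N_j}$. For $j\ne k$, the point mass contributes $2\iota_j/\sqrt{N_j}$ times the density of $U_j$ at zero. Hence site $k$ is free with probability

$$b_k^2\Bigl[1+\sqrt{\frac2{\pi M}}\Bigl\{\sum_{j\ne k}\frac{\iota_j}{(1-b_j^2)^{1/2}}-\sum_{j=1}^3\iota_j(1-b_j^2)^{1/2}\Bigr\}\Bigr]+\mathcal O(\lambda^C/M).$$

Taking $\iota=0$ proves (c) for the first problem. It also shows that $E\iota_j=1-b_j^2+\mathcal O(\lambda^C/M)$ in the second. For $k=1$, the mean of the expression in braces is therefore, up to $\mathcal O(\lambda/\sqrt M)$,

$$\sqrt{5/6}+\sqrt{1/3}-2(5/6)^{3/2}-(1/3)^{3/2}=-\tfrac23\bigl(\sqrt{5/6}-\sqrt{1/3}\bigr).$$

Multiplication by $\frac16\sqrt{2/(\pi M)}$ gives $-\kappa/\sqrt M$. ∎

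We now prove the theorem. The joint law of the site counts, errors and signs does not depend on $\eta$. We may therefore choose $\eta$ last, for each fixed $n$.

**Step 1: The counts.** With probability tending to one, the following hold.

(i) Every site other than a reference has $|N_x-EN_x|\le\lambda\sqrt{EN_x}$.

(ii) No reference has more than one observation, and at least one reference is occupied.

(iii) Uniformly over the amplifiers, the proportion of cells with even counts is $1/2+o(1)$.

(iv) The vectors $b_c$ of the detectors satisfy $\sum_cb_{c1}^2=R/6+o(R/\sqrt M)$.

Bernstein's inequality gives (i). Statement (ii) fails with probability at most $L^{-1/3}+\exp(-L^{1/3})$. For distinct cells, $0\le E(-1)^{N_c+N_{c'}}\le e^{-4M}$, so Chebyshev's inequality gives (iii). For (iv), expand $b_{c1}^2$ around equal counts. The linear terms sum to $\mathcal O_p(\sqrt n/M)$, because each $\sum_cN_{ck}$ is binomial. The remainders sum to $\mathcal O(R\lambda^2/M)$.

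On (i), we have $n\mu^2+M\sum\theta_c^2+M\sum\vartheta_{ck}^2\le C\|g\|^2$. Hence $\Omega_a^2/D\le C\|g\|^2/(MD)\le CK\|g\|^2/n$. The target sites then give $\sum\beta_l^2\le CK\|g\|^2/n$. Now (A.2) proves C.4, while C.1–C.3 are clear. From here on we condition on counts that satisfy (i)–(iv).

**Step 2: Solving the linear program.** Given responses $y$, let $\zeta_k$ be the sign of the response at reference $k$, and let $\zeta_k=0$ if that site is empty. Give detector $c$ the tilts

$$\xi_{c1}=\bar\zeta e_{c1}/(8n),\qquad \xi_{c2}=\bar\zeta e_{c2}/(8n^2).$$

Let $[\Omega_a^-,\Omega_a^+]$ be the range of $\Omega_a$ when every cell varies over its interval of medians. Put $\bar\Omega=\sqrt Q/(4Mf_0)$. By (5), $\sqrt{\lambda/M}=o(\bar\Omega)$.

Call $y$ *regular* if it has the following properties.

(R1) At the anchor, the cells, the gates and the targets, $\Theta_x\le C\sqrt{\lambda/N_x}$.

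(R2) For all $a$, $|\Omega_a^\pm\mp\bar\Omega|\le\bar\Omega/10$.

(R3) Every reference response has modulus at least $L^{-2}/2$.

(R4) Each isolated detector has a solution as in Lemma A.3(a), with values bounded by $4\lambda/\sqrt M$. Its nonzero residuals all exceed $\sqrt\eta$ in modulus.

For regular $y$ we construct a solution of (A.1). Let $S_c$ be the multiplier of isolated detector $c$, and let $I_c$ indicate that its site 1 is free. Feed $(\zeta,S)$ into (6).

The first line of (6) gives $z_k=z_{k-1}$ if $z_{k-1}\ne0$, and $z_k=\zeta_k$ otherwise. Hence $z:=z_L=\operatorname{sgn}\bar\zeta\in\{-1,1\}$. By Lemma A.3(a),

$$F_0\in\mathbb Z+\frac{\bar\zeta\,\Sigma}{4n}\qquad\text{for some }\Sigma\text{ with }\Bigl|\Sigma-\Bigl(\sum_cI_c-T\Bigr)\Bigr|\le\frac Rn\le1.$$

We also have $|F_0|\le n+1\le3^L/4$. The second line of (6) either leaves $F_{k-1}$ unchanged or reflects it about $\pm3^{L-k}/4$. By induction, $|F_k|\le3^{L-k}/4$ and $\sin2\pi F_k=\sin2\pi F_0$. Since $|\bar\zeta\Sigma/(4n)|\le1/4$, we obtain

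$$F_L=\bar\zeta\,\Sigma/(4n). \tag{A.8}$$

Choose the multipliers as follows:

- $\zeta_k$ at reference $k$, and $\bar b_kS_c-\xi_{ck}$ at site $k$ of detector $c$;
- $\sigma_k=\eta^kC_k$ at gate $k$, and $0$ at each target;
- $-Q^{-1/2}e_cG_a$ at cell $c\in\mathcal C_a$, with $G_a$ evaluated at $(\zeta,S,\sigma)$;
- $-\sum\zeta_k-\sum\sigma_k$ at the anchor.

Comparing the coefficients of $\mu,\beta,\theta,\vartheta$ in the table verifies the first condition of (A.1). For small $\eta$, the multipliers at cells and gates have modulus below 1, and the one at the anchor has modulus at most $L+1$.

It remains to choose $g$ so that the second condition holds. At the cells of amplifier $a$, it says that $\Omega_a=\Omega_a^+$ if $G_a>0$ and $\Omega_a=\Omega_a^-$ if $G_a<0$, with each cell at the corresponding end of its interval of medians. If $G_a=0$, every value in $[\Omega_a^-,\Omega_a^+]$ is allowed.

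First fix admissible values for $\mu$, for amplifiers 1 and 2, and for the unused amplifiers. Then treat the gates in the order $k=2L,\dots,1$. The value at gate $k$ is $\mu$, plus half the sum of its own three amplifiers, plus a term $\mathcal O_n(\eta)$ that involves only amplifiers already fixed.

Since $C_k$ is the median of $\ell_{k1},\ell_{k2},\ell_{k3}$, the three forms (7) of gate $k$ can be ordered so that they are nonnegative, zero and nonpositive. Put the first amplifier at its maximum and the third at its minimum. By (R2), their sum has modulus at most $\bar\Omega/5$. By (R1), the value required at the gate is $o(\bar\Omega)$, and so is $\mu$. Thus the middle amplifier can be chosen within its range so as to produce the required value.

At each detector, keep the two interpolated values of the isolated solution. The term $\Omega[S_c]$ moves the free value by $\mathcal O_n(\eta)$, and by (R4) this changes no residual sign. The values at the references are $\mathcal O(\lambda/\sqrt M)$, so by (R3) their residual signs are $\zeta_k$. Finally, choose each $\beta_l$ so that target $l$ is fitted by a median. This verifies (A.1).

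The same multipliers apply to every minimizer. Consequently, every minimizer has the following properties. Its values at the sites in (R1) are bounded by $\Theta_x$. Its detector values are within $\mathcal O_n(\eta)$ of the isolated solutions, and its reference values are $\mathcal O(\lambda/\sqrt M)$. If $\Sigma\ne0$, then (A.8) gives, with superscripts read as signs,

$$\Omega_1=\Omega_1^{\,z\operatorname{sgn}\Sigma},\qquad\Omega_2=\Omega_2^{\,z},\qquad \beta_l=-\mathbf 1(l=K)\frac{\Omega_1+\Omega_2}{\sqrt D}+\mathcal O\bigl(\sqrt{K\lambda/n}\bigr), \tag{A.9}$$

uniformly in $l$.

**Step 3: The original sample.** Lemma A.2 gives (R1) with probability tending to one. Together with (i) and (iii), it shows that $\Omega_a^\pm$ has conditional mean $\pm\{1+o(1)\}\bar\Omega$ and conditional variance $\mathcal O(1/M)$. By Chebyshev's inequality and a union bound,

$$\max_a|\Omega_a^\pm\mp\bar\Omega|=o(\bar\Omega)+\mathcal O_p\bigl(\sqrt{A/M}\bigr)=o_p(\bar\Omega). \tag{A.10}$$

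All reference errors exceed $L^{-2}$ in modulus with probability $1-\mathcal O(1/L)$. For (R4), use Lemma A.3. Choose $\eta$ so small that, except with probability $1/n$, all nonzero residuals in both problems of that lemma exceed $2\sqrt\eta$ in modulus, for all detectors. In the second problem, the tilts are those given by the bootstrap signs at the references. Thus the sample is regular with probability tending to one.

Given the reference signs, the $I_c$ are independent. Lemma A.3(c), (iv) and (5) give

$$\sum_cI_c=R/6+o(R/\sqrt M)+\mathcal O_p(\sqrt R)=R/6+o_p(R/\sqrt M).$$

Hence $\Sigma>0$ with probability tending to one. Since $2\bar\Omega/\sqrt D=\Delta_n$, equations (A.9) and (A.10) give $\beta_K=-z\Delta_n\{1+o_p(1)\}$ and $\max_{l<K}|\beta_l|=o_p(\Delta_n)$. Centering gives

$$\hat m_1(1)=\{1-1/(2K)\}\beta_K+\mathcal O\bigl(\max_{l<K}|\beta_l|\bigr),$$

which proves (8).

**Step 4: The bootstrap sample.** The function $\hat m^*-\hat m$ is a minimizer for the responses $\varepsilon_i^*$. By Steps 2 and 3, the original fitted values at the sites in (R1) lie in the range covered by Lemma A.2. Applying that lemma conditionally on the data gives (R1) and (A.10) again. Condition (R3) holds because the original fitted values at the references are $\mathcal O(\lambda/\sqrt M)$.

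The bootstrap responses at each detector differ by $\mathcal O_n(\eta)$ from those of the second problem in Lemma A.3. Interpolating the same two observations therefore preserves all residual signs, and with them the free site and $S_c$. So the bootstrap sample is regular with probability tending to one, and Lemma A.3(c) now gives

$$\sum_cI_c=R/6-\kappa R/\sqrt M+o_p(R/\sqrt M).$$

Hence $\Sigma<0$ with probability tending to one. Then $\Omega_1+\Omega_2$ equals either $\Omega_1^++\Omega_2^-$ or $\Omega_1^-+\Omega_2^+$. We show that both are $\mathcal O_p(\sqrt{A/M})$.

By Step 3, with probability tending to one, the original fit in each cell of amplifiers 1 and 2 is the upper or the lower median, according to the sign of $ze_c$. Define the responses of these cells using those endpoints. Given the counts and the original $z$, they are independent across cells. By symmetry of the errors, their law in cell $c$ depends only on $N_c$.

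Let $\psi(N_c)$ be the mean of their upper median, and set $\psi=0$ outside the range (i). By Lemma A.2, $|\psi|\le C/M$, and the second moment of the upper median is at most $C/M$. The exceptional events contribute $o(1/n)$, by the Cauchy–Schwarz inequality. Thus $\Omega_1^++\Omega_2^-$ differs by $\mathcal O_p(M^{-1/2})$ from

$$Q^{-1/2}\Bigl\{\sum_{c\in\mathcal C_1}\psi(N_c)-\sum_{c\in\mathcal C_2}\psi(N_c)\Bigr\}.$$

Under the unconditional law of the design, this variable is centered. Changing one $X_i$ changes it by at most $C/(M\sqrt Q)$. By the Efron–Stein inequality, its variance is at most $Cn/(QM^2)=\mathcal O(A/M)$. The other sum is treated in the same way. Since $A/(MD)\asymp K\lambda/n$, equation (A.9) proves (9).

**Step 5: The band.** By C.4, $w_1\le C\sqrt{K/n}$. For a lower bound, take $g$ with $\beta_l=1$ and all other coordinates zero. Then $\|g\|^2\le n/K$ and $|g_1(lH)|\ge1/2$. If $l=1$, then also $|g_1(0)|\ge1/2$. So $w_1\asymp\sqrt{K/n}$ uniformly on $[0,1]$.

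By (9) and Markov's inequality, $c_\alpha^*=\mathcal O_p(\sqrt\lambda)$. The half-width of the band is therefore $o_p(\Delta_n)$, and by (8) the band misses $m_1(1)$ with probability tending to one. Finally, (8) is a statement about the law of $\hat m_1$ alone, so (8) and (9) imply (10). ∎

### A.2. Proof of Theorem 3.2

Condition on a design that satisfies the inequality in C.4. Identify $\mathcal S$ with the space $V\subset\mathbb R^n$ of its fitted values, and let $\Pi$ be the orthogonal projection onto $V$.

Linear splines satisfy $\sup g_j^2\le CK\int g_j^2$. Hence $w_j\le C\sqrt{K/n}$, and the oscillation of $g$ is at most $C\sqrt{p/n}\,\|g\|$. Since $\min_i|g(X_i)|\le\|g\|/\sqrt n$, we obtain

$$\|v\|_\infty\le\sqrt h\,\|v\|\quad(v\in V),\qquad h=Cp/n.$$

The assumption on $d$ says that $hp\lambda^3\to0$.

Let $\mathcal A$ consist of the normalized nonzero columns of $\Pi$, together with the unit vectors of $V$ that represent the functionals $g\mapsto g_j(x)/w_j(x)$ at the knots. Then $|\mathcal A|\le2n$.

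For responses $y$, let $v=v(y)$ be the selected fit, and put $s=\operatorname{sgn}(y-v)$ and $B=\{i:s_i=0\}$. Lexicographic optimality in a convex problem is a local property. Therefore

$$\operatorname{sgn}\{y'-v(y)\}=\operatorname{sgn}\{y-v(y)\}\quad\Longrightarrow\quad v(y')=v(y). \tag{A.11}$$

**Lemma A.4.** *Let $J$ index linearly independent rows of the design matrix, and let $u\in\mathbb R^n$. Suppose that*

$$\|u\|=\mathcal O(\sqrt p),\qquad\|u\|_\infty=o(1),\qquad\max_{a\in\mathcal A}\sum_{i\in J}|a_i|=\mathcal O(\lambda\sqrt{hp}).$$

*Let $y_i=0$ for $i\in J$, and let the other $y_i$ be independent with densities $f_i(t)=f(|t|+u_i)/\{2P(\varepsilon>u_i)\}$. Then $\|v\|=\mathcal O_p(\sqrt p)$, $\max_{a\in\mathcal A}\sum_B|a_i|=\mathcal O_p(\lambda\sqrt{hp})$, and*

$$\max_{a\in\mathcal A}|2f_0\langle a,v\rangle-\langle a,\operatorname{sgn}y\rangle|=\mathcal O_p\{\lambda(h^{1/4}+\sqrt{hp})\}. \tag{A.12}$$

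**Proof.** The fit is a vertex, so $B$ contains $p$ independent rows. Any linear relation among rows involves an index outside $J$, so $|B|=p$ almost surely. By (A.11), given $(s,y_B)$, the $y_i$ with $i\notin B\cup J$ are independent, and each is truncated to $s_i(y_i-v_i)>0$.

*The Euclidean norm.* Fix $r>0$, and consider $v'\in V$ with $\|v'\|=r\sqrt p$. Then $\|v'\|_\infty\to0$, so $\sum_i(|y_i-v_i'|-|y_i|)$ has mean at least $cr^2p$. By symmetrization and contraction, the supremum of its absolute deviation from the mean has expectation at most $Crp$. Convexity and Markov's inequality give $\|v\|=\mathcal O_p(\sqrt p)$.

*The interpolated observations.* Fix $a\in\mathcal A$. Put $b_i=|a_i|/\sqrt h\le1$ for $i\notin J$, and $b_i=0$ on $J$. Consider the map $\mathcal T(y)_i=y_i+b_iv_i(y)$.

By (A.11), the vector with entries $\mathcal T(y)_i/(1+b_i)$ has the fit $v(y)$. Hence $\mathcal T$ is injective. On each region where $s$ is constant, $v$ is a linear function of $y_B$ with $v_B=y_B$. There $\mathcal T$ is linear with determinant $\prod_B(1+b_i)$. A change of variables gives

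$$E\Bigl\{\prod_{i\in B}(1+b_i)\prod_{i\notin J}\frac{f_i(y_i+b_iv_i)}{f_i(y_i)}\Bigr\}\le1.$$

By C.1, $\log\{f_i(y)/f_i(y+t)\}\le t\ell'(y)+C|t|(|t|+|u_i|)$. Apply Markov's inequality and a union bound. With probability tending to one, all $a\in\mathcal A$ satisfy

$$\sum_{B\setminus J}|a_i|\le C\Bigl\{\lambda\sqrt h+\Bigl|\sum_i|a_i|\ell'(y_i)v_i\Bigr|+\sum_i|a_iv_i|(|v_i|+|u_i|)\Bigr\}.$$

The last sum is at most $\|v\|_\infty(\|v\|+\|u\|)$.

The identity $\int f(x+t)\,dx=1$ implies $Ee^{-t\ell'(\varepsilon)}\le e^{Ct^2}$. Since $|y_i|+u_i$ has density at most $3f$ for $i\notin J$, it follows that $\max_i|\ell'(y_i)|=\mathcal O_p(\sqrt\lambda)$. Given the $|y_i|$, the projection $\Pi\{|a_i|\ell'(y_i)\}_i$ is a Rademacher sum of vectors whose squared norms add up to at most $h\max_i\ell'(y_i)^2$. By Hoeffding's inequality in Hilbert space, its norm is $\mathcal O_p(\lambda\sqrt h)$, uniformly over $\mathcal A$. Therefore

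$$\max_{a\in\mathcal A}\sum_{B\cup J}|a_i|=\mathcal O_p(1)\bigl(\lambda\sqrt{hp}+\sqrt p\,\|v\|_\infty\bigr). \tag{A.13}$$

*Linearization.* Take a deterministic $t\to0$ with $t\ge\sqrt h$ and $P(\|v\|_\infty\le t)\to1$. For $i\notin J$, put

$$\psi_i=\frac{\operatorname{sgn}(y_i)\mathbf 1(|y_i|>t)}{2P(y_i>t)}.$$

The variables $\psi_i-\operatorname{sgn}y_i$ are independent, centered and bounded, with variances $\mathcal O(t)$.

Now condition on $(s,y_B)$ with $\|v\|_\infty\le t$. The $\psi_i$ with $i\notin B\cup J$ are then independent, with variances $\mathcal O(t)$ and means

$$\frac{s_i}{2\int_{s_iv_i}^\infty f_i}=s_i+2f_0v_i+\mathcal O\{|v_i|(|v_i|+|u_i|)\}.$$

Optimality gives $|\langle a,s\rangle|\le\sum_B|a_i|$. Apply Bernstein's inequality once unconditionally and once conditionally, and use (A.13). The left side of (A.12) is then at most

$$\mathcal O_p(1)\bigl(\sqrt{t\lambda}+\lambda\sqrt{hp}+\sqrt p\,\|v\|_\infty\bigr). \tag{A.14}$$

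Since $\|v\|_\infty=\mathcal O_p(\sqrt{hp})$, we may first take $t=1/\lambda$. We have $\max_{a\in\mathcal A}|\langle a,\operatorname{sgn}y\rangle|=\mathcal O_p(\sqrt\lambda)$, and $\mathcal A$ contains the normalized columns of $\Pi$. Hence

$$\|v\|_\infty\le\sqrt h\max_{a\in\mathcal A}|\langle a,v\rangle|=\mathcal O_p(\sqrt{h\lambda})+\mathcal O_p(\sqrt{hp})\,\|v\|_\infty .$$

Thus $\|v\|_\infty=\mathcal O_p(\sqrt{h\lambda})$. Insert this bound in (A.13) and (A.14), now with $t=\lambda\sqrt h$. ∎

Apply the lemma with $J=\emptyset$ and $u=0$, both to $\varepsilon$ and to $\varepsilon^\#$. Next condition on the residual signs $s_i$, the interpolated set $B$ and the errors $\varepsilon_B$ of the original fit. The vector $\varepsilon^*$ then has the form required by the lemma, with $J=B$ and $u_i=s_i(\hat m-m)(X_i)$. The first application verifies the hypotheses on $J$ and $u$ in probability.

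We have $\operatorname{sgn}\varepsilon^\#=Z$, and $\operatorname{sgn}\varepsilon^*_i=Z_i$ for $i\notin B$. Hence both $2f_0\langle a,\hat m^\#-m\rangle$ and $2f_0\langle a,\hat m^*-\hat m\rangle$ equal $\langle a,Z\rangle$ up to the error in (A.12), uniformly over $\mathcal A$. The supremum in (11) is attained at a knot, and $w_j=\mathcal O(H^2)$. This proves (11).

For the coverage, let $\mathcal A_j\subset\mathcal A$ represent the knots of component $j$, and put $T_0=\max_{a\in\mathcal A_j}|\langle a,Z\rangle|$. This variable is independent of the data. Ratios of linear functions are monotone between knots, and the error in (A.12) is $o_p(\lambda^{-1/2})$. So both

$$2f_0\sup_x\frac{|\hat m_j^\#-m_j|}{w_j}\qquad\text{and}\qquad 2f_0\sup_x\frac{|\hat m_j^*-\hat m_j|}{w_j}$$

equal $T_0+o_p(\lambda^{-1/2})$.

We use Proposition 2.1 and Lemma A.1 of [4] in the following form. Take at most $n$ unit vectors with entries bounded by $\sqrt h$. Then the Kolmogorov distance between $\max|\langle a,Z\rangle|$ and its Gaussian analogue is $\mathcal O\{(h\lambda^7)^{1/6}\}$. The Gaussian maximum gives mass $\mathcal O(t\sqrt\lambda)$ to any interval of length $t$.

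It follows that the law of the first supremum is within $o(1)$ of the continuous law of the Gaussian maximum, in Kolmogorov distance. The conditional law of the second is within $o_p(1)$ of the same law. Since $\hat m^\#$ has the law of $\hat m$, the coverage of (3) tends to $1-\alpha$. ∎
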